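# The Minimum Packing Violation of ε-Approximations: A Trichotomy for Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Vitter showed that several hard integer programs can be solved to within a factor $1+\epsilon$ of the optimal cost if their packing constraints may be violated. We classify the violation required for programs in which each variable takes a value in a fixed finite domain, the side constraints come from a fixed finite set $\Gamma$ of relations, and nonnegative costs and packing coefficients are attached to variable-value pairs. There are three cases.

In the first, $\epsilon$-approximation is $\mathcal{NP}$-hard for some $\epsilon>0$, whatever violation is allowed. In the second, filtering achieves violation $\max\{h,(h-1)(1+1/\epsilon)\}$, where $h$ is an integer determined by $\Gamma$, and every smaller constant is $\mathcal{NP}$-hard. In the third, every constant is $\mathcal{NP}$-hard. Here, for $n$ variable-value pairs, $k$ packing constraints and $\epsilon\le1$, randomized algorithms achieve violation $O(n^\delta\log(2k)/\epsilon)$ in polynomial time for every fixed $\delta>0$, and $(\log n)^{O(1)}\log(2k)/\epsilon$ in quasi-polynomial time.

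We also show that, unless $\mathcal P=\mathcal{NP}$, the tradeoff $(1+\epsilon,\,1+1/\epsilon)$ of Lin and Vitter for tree pruning is optimal when the number of cost constraints is part of the input.

## 1 Introduction

Fix a finite set $D$ of at least two *values* and a finite set $\Gamma$ of relations on $D$, called the *language*. We study the programs

$$
\begin{aligned}
\text{minimize}\quad & cx &&(1)\\
\text{subject to}\quad & \textstyle\sum_{a\in D}x_{va}=1,\quad v\in V, &&(2)\\
& Bx\le b, &&(3)\\
& x\in P, &&(4)\\
& x_{va}\in\{0,1\},\quad v\in V,\ a\in D, &&(5)
\end{aligned}
$$

where $c$, $B$ and $b$ are nonnegative and rational. By (2) and (5), $x$ encodes an assignment $\sigma:V\to D$. Condition (4) is a *system* of constraints $(\sigma(v_1),\dots,\sigma(v_r))\in R$ with $R\in\Gamma$. An assignment satisfying the system is a *solution*, whether or not it satisfies (3).

We call a pair $(v,a)$ an *atom*, and say that $\sigma$ *uses* it if $\sigma(v)=a$. There are $n$ atoms, and $B$ has $k$ rows. We assume that $\Gamma$ contains all unary relations. This loses nothing, since a row with right-hand side zero can forbid any atom.

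An *$(\epsilon,L)$-approximation algorithm* takes a feasible program and returns a solution $x$ with $Bx\le Lb$ and cost at most $1+\epsilon$ times the optimum. Lin and Vitter [LiV] obtained guarantees of this kind for median, tree pruning and assignment problems by their method of *filtering*. They noted that the filter must in general be tailored to the problem. We ask which side constraints permit such a guarantee, how small $L$ can be, and whether any method does better than filtering.

The answer depends on two properties of $\Gamma$. The first is a structural condition that we call *tameness* (Definition 1). The second is a number. An *obstruction* of a satisfiable system is a set of atoms at least one of which is used by every solution. The *obstruction number* $h=h(\Gamma)$ is the supremum, over all systems, of the sizes of inclusion-minimal obstructions. A single unconstrained variable shows that $h\ge|D|\ge2$.

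**Theorem 1** *Let $\Gamma$ be a finite language on a finite domain.*

*(a) If $\Gamma$ is not tame, there is an $\epsilon>0$ for which $\epsilon$-approximation is $\mathcal{NP}$-hard even without packing constraints.*

*(b) If $\Gamma$ is tame and $h$ is finite, then for every $\epsilon>0$ there is a deterministic polynomial-time $(\epsilon,L)$-approximation algorithm with*
$$L=\max\{h,\ (h-1)(1+1/\epsilon)\}.$$
*For every smaller constant $L$ the problem is $\mathcal{NP}$-hard.*

*(c) If $\Gamma$ is tame and $h$ is infinite, then $(\epsilon,L)$-approximation is $\mathcal{NP}$-hard for all constants $\epsilon$ and $L$. For $0<\epsilon\le1$ and any fixed $\delta>0$, violation $O(n^{\delta}\log(2k)/\epsilon)$ is achievable in expected polynomial time. Violation $(\log n)^{O(1)}\log(2k)/\epsilon$ is achievable in expected quasi-polynomial time.*

Without an objective, the best constant is determined for every finite language, tame or not.

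**Theorem 2** *Let $c=0$. If $h$ is finite, violation $h$ is achievable in polynomial time. Every constant violation less than $h$ is $\mathcal{NP}$-hard to achieve.*

Our algorithms for tame languages have three phases.

**Phase 1** [Order.] Order the values of each variable so that the solutions become the cuts of a directed network.

**Phase 2** [Relax.] Solve a linear relaxation of the cut problem with the packing constraints included.

**Phase 3** [Round.] If $h$ is finite, filter out the atoms of small fractional value and take a threshold cut. If $h$ is infinite, perturb the fractional solution at several scales before taking the threshold cut.

Without packing constraints, (1)–(5) is the minimum-cost homomorphism problem. Takhanov [Tak] determined when it can be solved exactly, and Kolmogorov and Živný [KoZa] extended his dichotomy to valued constraints. Unless $\mathcal P=\mathcal{NP}$, the tame languages are Takhanov's tractable ones, so the boundary of case (a) is due to him. Our links between pairs of values also come from these papers. Cohen, Cooper and Jeavons [CCJ] reordered domains to obtain submodularity for languages with a symmetric tournament pair. We need such an ordering for every tame language, and give a direct proof. Constant-factor approximation without packing constraints is studied in [DHL, KoZb].

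We know of no earlier classification with an unbounded number of packing constraints. The case without side constraints is the robust representatives selection problem [KKZ]. Bamas, Li and Rohwedder [BLR] obtain guarantees like those in (c) for solutions generated by additive dynamic programs, such as paths. Case (c) requires cuts in arbitrary networks. Even with one packing constraint per vertex, the best published ratio that we know for this problem is $O(\sqrt n)$ on $n$ vertices [CGS].

Section 2 proves (a) and carries out Phase 1. Section 3 proves (b), Theorem 2, and the hardness in (c). Section 4 gives the algorithm for (c). Section 5 presents applications, and Section 6 lists what remains open.

## 2 From Constraints to Cuts

A relation is *definable* if it is the projection of the solution set of a system onto some of its variables. Definability is preserved by projection and by restricting a coordinate to a subset of $D$.

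A binary relation $R$ *links* the pair $(a,b)$ to the pair $(p,q)$ if it contains $(a,p)$ and $(b,q)$ but not both of $(a,q)$ and $(b,p)$. This forces $a\ne b$ and $p\ne q$. The link is *loose* if $R$ contains one of $(a,q)$ and $(b,p)$, and *tight* if it contains neither. A *twist* is a sequence of pairs leading from some $(a,b)$ to $(b,a)$, in which consecutive pairs are linked by definable relations and at least one link is loose.

**Definition 1** The language $\Gamma$ is *tame* if it has no twist and every definable relation is *2-decomposable*. The latter means that the relation contains every tuple whose projections onto at most two coordinates lie in the corresponding projections of the relation.

A *network* is a digraph with two distinguished nodes $s$ and $t$, in which each arc is *hard* or *soft*. A *cut* is a node set $S$ with $s\in S$ and $t\notin S$ that no hard arc leaves. The cut *uses* the soft arcs that leave it.

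This section proves Theorem 1(a) and the following result.

**Theorem 3** *Let $\Gamma$ be tame. From any satisfiable system we can construct in polynomial time a network with at most $n+2$ nodes, whose soft arcs are the atoms used by some solution. Its cuts correspond bijectively to the solutions, and corresponding cuts and solutions use the same atoms.*

### 2.1 Languages That Are Not Tame

Suppose first that a tuple $\tau$ shows that a definable relation is not 2-decomposable. Project onto a minimal set of coordinates on which $\tau$ is still excluded. At least three coordinates remain. For each of them, the projection contains a tuple that differs from $\tau$ only there.

Fix all but three coordinates to their values in $\tau$. Restrict each of those three to its value in $\tau$, renamed 0, and its alternative value, renamed 1. We obtain a definable relation $R\subseteq\{0,1\}^3$ that contains $100$, $010$ and $001$ but not $000$. The renaming depends on the coordinate, so a variable must occupy the same position whenever it occurs in $R$.

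For some $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable instances of positive 1-in-3 SAT from instances in which every assignment fails at least a $\gamma$ fraction of the $m$ clauses (see [KST]). Replace each clause $(x,y,z)$ by
$$R(y,0,y'),\quad R(0,y'',y'),\quad R(z,z',0),\quad R(0,z',z''),\quad R(x,y'',z''),$$
where the primed variables are new. Charge each constraint the number of ones in it.

Every constraint costs at least 1, and a satisfying assignment gives total cost $5m$. If all five constraints of a clause cost 1, then $y''=y$, $z''=z$, and the clause is satisfied. In the negative case, every solution therefore costs at least $(5+\gamma)m$.

Suppose next that there is a twist from $(a,b)$ to $(b,a)$ with $C$ loose links. Form a path with one variable for each pair, restricted to that pair, and impose the linking relations. Rename the first value of each pair 0 and the second 1. Each link becomes an equality or an inequality $y\le z$. For each inequality, charge $(1-y)+z$, which is 1 if $y=z$ and 2 otherwise.

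Both ends of the path range over $\{a,b\}$. If they take different values in $D$, the minimum charge is $C$. If they take the same value, the charge is at least $C+1$. Equality is attained for at least one common value, say $b$.

Add a charge of 1 for each end with value $a$. The path now costs $C+1$ if some end is $b$. Otherwise it is infeasible or costs at least $C+3$. Place a copy on each edge of a cubic graph $G=(U,E)$, and charge 1 for each vertex with value $b$. The optimum is $(C+1)|E|+\mathrm{vc}(G)$, where $\mathrm{vc}(G)\ge|E|/3$ is the vertex cover number. Vertex cover is APX-hard on cubic graphs [AlK], which completes the proof of Theorem 1(a). □

### 2.2 Ordering the Values

Let $\Gamma$ be tame. By 2-decomposability it has a majority polymorphism [BaP], so its systems can be solved in polynomial time [FeV]. In particular, we can compute the binary projections of a solution set, also after restricting some variables.

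For a nonempty definable relation $\Sigma$, let $D_v$ and $R_{vw}$ be its projections onto one and two coordinates. For a value $a$ of $v$, let $N_w(a)$ be the set of values of $w$ that occur together with it in a tuple of $\Sigma$. In particular, $N_v(a)=\{a\}$.

**Lemma 1** *The sets $D_v$ have linear orders under which $\Sigma$ is closed under coordinatewise minimum and maximum. The orders can be found in polynomial time from a system defining $\Sigma$.*

*Proof:* We use induction on $\sum_v|D_v|$. Form a graph on the triples $(v,a,b)$, where $a,b\in D_v$ are distinct. Join $(v,a,b)$ to $(w,p,q)$, for $w\ne v$, when $R_{vw}$ links $(a,b)$ to $(p,q)$. Call a component *rigid* if it contains no loose link.

*Case 1: no component is rigid.* There is no twist, so no component contains both $(v,a,b)$ and $(v,b,a)$. Reversing all pairs therefore matches each component with a different one. Choose one component from each matched pair, and put $a<b$ for its triples $(v,a,b)$.

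This defines a tournament on each $D_v$, and linked pairs have the same orientation. Hence
$$(a,p),(b,q)\in R_{vw},\quad a<b,\quad q<p\qquad\Longrightarrow\qquad(a,q),(b,p)\in R_{vw}.\tag{6}$$

We show that the tournaments are transitive. Suppose that $a<b<r<a$ at $v$, and that $R=R_{vw}$ links $(a,b)$ to $(p,q)$, so $p<q$. After reversing all orientations and both pairs if necessary, we may assume $(a,q)\notin R$. Choose $r'$ with $(r,r')\in R$. We apply (6) repeatedly.

- We have $(r,q)\notin R$. Otherwise $(r,q)$ and $(a,p)$ would give $(a,q)$.
- We have $q<r'$. These values are distinct, and if $r'<q$ then $(b,q)$ and $(r,r')$ would give $(r,q)$.
- We have $r'<p$. These values are distinct because $p<q<r'$. If $p<r'$, then $(r,r')$ and $(a,p)$ would give $(a,r')$, which with $(b,q)$ would give $(a,q)$.
- We have $(b,p)\notin R$. Otherwise $(b,p)$ and $(r,r')$ would give $(r,p)$, which with $(b,q)$ would give $(r,q)$.

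Thus every link from a pair on a directed triangle is tight and leads to another pair on a directed triangle. The component of $(v,a,b)$ is then rigid, a contradiction.

The tournaments are therefore linear orders. By (6), every $R_{vw}$ is closed under minimum and maximum. By 2-decomposability, so is $\Sigma$.

*Case 2: some component $\mathcal K$ is rigid.* Let $(v,a,b)\in\mathcal K$. For each $w$, the sets $N_w(a)$ and $N_w(b)$ are equal or disjoint, since otherwise there would be a loose link. Let $W(v,a,b)$ be the set of coordinates where they are disjoint. If $w\in W(v,a,b)$, then $(w,p,q)\in\mathcal K$ for all $p\in N_w(a)$ and $q\in N_w(b)$.

We claim that $W(v,a,b)$ is the same for all triples of $\mathcal K$. If not, there are adjacent triples $(v,a,b)$ and $(w,p,q)$ and a coordinate $u\in W(w,p,q)\setminus W(v,a,b)$.

On the coordinates $(v,w,u)$, the relation $\Sigma$ has tuples $(a,p,f)$ and $(b,q,g)$, and $g\notin N_u(p)$. Since $N_u(a)=N_u(b)$, it also has tuples $(b,q',f)$ and $(a,p',g)$. The triple $(w,p,q')$ belongs to $\mathcal K$, and $p$ and $q'$ have the common neighbor $f$. Hence $N_u(q')=N_u(p)$, and $g\notin N_u(q')$.

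Restrict $w$ to $\{p,q,q'\}$ and project onto $(v,u)$. The result contains $(a,f)$, $(b,g)$ and $(b,f)$ but not $(a,g)$, so it links $(a,b)$ loosely to $(f,g)$. Moreover, $R_{uw}$ links $(f,g)$ to $(q',p')$, and $R_{wv}$ links $(q',p')$ to $(b,a)$. This is a twist, and the claim follows. Write $W$ for the common set.

Fix $(v,a,b)\in\mathcal K$ and tuples $\alpha,\beta\in\Sigma$ with $\alpha(v)=a$ and $\beta(v)=b$. Join two atoms with coordinates in $W$ if some tuple uses both. Let $X$ and $Y$ be the components of $(v,a)$ and $(v,b)$ in this graph.

Induction along a path shows that $(w,p,\beta(w))\in\mathcal K$ for every $(w,p)\in X$. Likewise $(w,\alpha(w),q)\in\mathcal K$ for every $(w,q)\in Y$. It follows that $X\neq Y$. It also follows that, at each $w\in W$, all values in $X\cup Y$ have the same neighbors outside $W$.

On $W$, each tuple lies entirely inside $X$ or entirely outside $X$, and similarly for $Y$. Let $\Sigma_X$ and $\Sigma_Y$ be the projections onto $W$ of the tuples inside $X$ and inside $Y$. By 2-decomposability, these tuples form products $\Sigma_X\times Z$ and $\Sigma_Y\times Z$ with the same factor $Z$.

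The relations $\Sigma'=\Sigma\setminus(\Sigma_Y\times Z)$ and $\Sigma_Y$ are definable, and their atoms partition those of $\Sigma$. Order both by induction. Let $\xi$ be the coordinatewise maximum of $\Sigma_X$. Since $\Sigma'$ is closed under maximum, $\xi\in\Sigma_X$. At each $w\in W$, insert the ordered values of $Y$ immediately above $\xi(w)$.

The set $Z$ is closed under minimum and maximum, because $\{\xi\}\times Z$ is. Hence so is $\Sigma_Y\times Z$.

It remains to combine $\omega\in\Sigma'$ with $(y,z)\in\Sigma_Y\times Z$. On $W$, either $\omega\le\xi$ everywhere or $\omega>\xi$ everywhere. This is clear if $\omega$ lies inside $X$. Otherwise it holds because the maximum of $\omega$ and $(\xi,z)$ lies entirely inside or entirely outside $X$.

So $\omega$ compares with $y$ as it does with $\xi$. The minimum and maximum of $\omega$ and $(y,z)$ are obtained from those of $\omega$ and $(\xi,z)$ by replacing $\xi$ with $y$ in one of them. This replacement preserves membership in $\Sigma$.

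Each recursive step partitions the atoms and needs only binary projections, so the construction takes polynomial time. □

### 2.3 The Network

We now prove Theorem 3. Apply Lemma 1 to the solution set. For each $v$, create a node $[v\ge a]$ for every $a\in D_v$, and identify the node of the least value with $s$. The atom $(v,a)$ is a soft arc from $[v\ge a]$ to the node of the next value, or to $t$ if $a$ is greatest. Add a hard arc from $[v\ge a]$ to $[w\ge p]$ whenever all solutions satisfy this implication.

Cuts correspond to assignments satisfying all these implications, and they use the same atoms. It remains to check that any such assignment $\sigma$ is a solution. For each $v$, let $\sigma_v$ be the least solution with $\sigma_v(v)\ge\sigma(v)$. The implications give $\sigma_v\le\sigma$. Thus $\sigma$ is the coordinatewise maximum of the $\sigma_v$, and is a solution. □

## 3 Bounded Obstructions

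### 3.1 Filtering

Let $h$ be finite. We first note that systems over $\Gamma$ can be solved in polynomial time, even if $\Gamma$ is not tame. A minimal set of $r$ coordinates on which a definable relation excludes a tuple gives a minimal obstruction of size $r$: for $r\ge2$, restrict each coordinate to two values as in Section 2.1, and take the alternative values. Hence definable relations are determined by their projections onto $h$ coordinates. The language therefore has a near-unanimity polymorphism [BaP], and [FeV] applies.

We can thus list all minimal obstructions by testing the sets of at most $h$ atoms. The algorithm, for a given $L\ge h$, is as follows.

1. Minimize $cx$ subject to $Bx\le b$, $x\ge0$, and $\sum_{e\in O}x_e\ge1$ for every minimal obstruction $O$. Let $\widehat x$ be optimal.
2. Discard every atom $e$ with $\widehat x_e<1/L$.
3. Return a solution that uses only surviving atoms.

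Every minimal obstruction contains an atom with $\widehat x_e\ge1/h$. The discarded atoms therefore do not form an obstruction, and Step 3 succeeds. Its output $\overline x$ satisfies $\overline x\le L\widehat x$, so $B\overline x\le Lb$. With $L=h$, this is the algorithm of Theorem 2.

Now let $\Gamma$ be tame, and take $L$ as in Theorem 1(b). Each minimal obstruction loses at most $h-1$ atoms. Its surviving atoms have total fractional value at least
$$1-\frac{h-1}{L}\ \ge\ \frac1{1+\epsilon}.$$

In the network of Theorem 3, give each surviving atom length $(1+\epsilon)\widehat x_e$, and give all other arcs length zero. The soft arcs of any path from $s$ to $t$ form an obstruction, so $t$ is at distance at least 1 from $s$.

For $\theta$ uniform in $[0,1)$, let $S$ be the set of nodes at distance at most $\theta$ from $s$. No arc of length zero leaves $S$. Thus $S$ is a cut that uses only surviving atoms. Each arc leaves $S$ with probability at most its length, so the expected cost is at most $(1+\epsilon)c\widehat x$. Trying all distinct thresholds gives the algorithm of Theorem 1(b).

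### 3.2 Hardness Results

We use a theorem of Guruswami and Lee [GuL]. Fix integers $K,Q\ge2$ and $\gamma>0$. Given a $KQ$-uniform hypergraph with a probability measure on its vertices, it is $\mathcal{NP}$-hard to distinguish the following cases.

- *Yes:* some coloring with $K$ colors has every color at least $Q-1$ times in every edge.
- *No:* every vertex set of measure at least $\gamma$ contains an edge.

The next theorem gives all remaining lower bounds in Theorems 1 and 2.

**Theorem 4** *Suppose some system over $\Gamma$ has a minimal obstruction of size $m\ge2$. Then every constant violation $L<m$ is $\mathcal{NP}$-hard to achieve, even with $c=0$. Moreover, $(\epsilon,L)$-approximation is $\mathcal{NP}$-hard for all constants $\epsilon>0$ and $L<(m-1)(1+1/\epsilon)$.*

*Proof:* Let the obstruction be $\{e_1,\dots,e_m\}$. By minimality, for each $i$ some solution $\sigma_i$ uses $e_i$ and no other atom of the obstruction. Give each hypergraph vertex its own copy of the system.

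For the second statement, choose integers $p$ and $K$ with
$$\frac{\epsilon}{(1+\epsilon)(m-1)}<\frac pK<\min\Big\{\frac1L,\frac1{m-1}\Big\}.$$
Choose $Q$ so large that $L(pQ+K)<KQ$. For each edge and each $i<m$, require that at most $pQ+K$ vertices of the edge use $e_i$. The objective is the measure of the vertices that use $e_m$.

In the Yes case, assign $\sigma_m$ to the $K-(m-1)p$ color classes of least measure. Assign each other $\sigma_i$ to $p$ of the remaining classes. Any $p$ colors occur at most $KQ-(K-p)(Q-1)\le pQ+K$ times in an edge. The program is therefore feasible, with optimum at most
$$1-(m-1)p/K<1/(1+\epsilon).$$

In the No case, consider a solution with violation at most $L$. For $i<m$, the vertices using $e_i$ contain no edge, so they have measure less than $\gamma$. Every vertex uses some $e_i$, so the cost is at least $1-(m-1)\gamma$. For small $\gamma$, an $(\epsilon,L)$-approximation distinguishes the two cases.

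For the first statement, take $p=1$ and $K=m$, choose $Q$ as before, and impose the packing constraints for all $i\le m$. The Yes case is feasible. In the No case, violation $L$ would cover the vertices by $m$ sets of measure less than $\gamma$. This is impossible for $\gamma\le1/m$. □

## 4 Unbounded Obstructions

When obstructions can be arbitrarily large, filtering may discard all the atoms of one. Threshold rounding without a filter preserves expected loads, but a single threshold may cut a great many arcs of one packing constraint. We therefore perturb the fractional solution first.

**Theorem 5** *Consider a network with at most $n$ nodes and at most $n$ soft arcs, with nonnegative costs and $k$ packing constraints on the soft arcs. Suppose some cut satisfies the packing constraints. For $0<\epsilon\le1$ and an integer $2\le d\le n$, we can find a cut whose cost is at most $1+\epsilon$ times the optimum and whose violation is at most*
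$$n^{9/(d-1)}\,(d\log n)^{O(1)}\,\log(2k)/\epsilon .$$
*The expected running time is $n^{O(d)}$ times a polynomial in the input length.*

With Theorem 3, this gives the algorithms of Theorem 1(c): take $d$ to be a large constant, or $d=\Theta(\log n/\log\log n)$.

We may assume $n\ge24$ and $k\ge1$. Make hard every arc that violates a packing constraint by itself, and scale so that all right-hand sides are 1. A minimum-cost cut now has violation at most $n$, so we may also assume $\epsilon\ge1/n$.

### 4.1 The Linear Program

We use a Sherali–Adams relaxation [ShA]. For each set of at most $d+2$ nodes, it contains a probability distribution describing which of them lie in $S$. The distributions agree on common nodes. Thus every event $\mathcal E$ involving at most $d+2$ nodes has a well-defined probability $\pi[\mathcal E]$.

We require $\pi[s\in S]=\pi[t\notin S]=1$, and that each hard arc leave $S$ with probability zero. For each packing row $(B_e)$ and each conjunction $\mathcal E$ of at most $d$ membership or nonmembership conditions, we require
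$$\sum_eB_e\,\pi[\mathcal E\text{ and }e\text{ leaves }S]\le\pi[\mathcal E].\tag{7}$$
The objective is $\sum_ec_e\,\pi[e\text{ leaves }S]$. Every feasible cut gives a feasible point, so this is a relaxation. Fix an optimal point.

For a sequence of nodes $I=(z_1,\dots,z_j)$, let $[I]$ be the alternating event
$$z_1\in S,\quad z_2\notin S,\quad z_3\in S,\quad\dots$$
Write $\pi(I)$ for its probability, and put $\ell_I(e)=\pi\big[[I]\text{ and }e\text{ leaves }S\big]$. Juxtaposition denotes concatenation, and $j$ always denotes $|I|$.

For an arc $e$, let $(u_j,v_j)$ be its (tail, head) if $j$ is even and its (head, tail) if $j$ is odd. The following facts hold within a single local distribution:
$$\pi(Iz)-\pi(Izv)\le\pi(Iv),\qquad\pi(Ivv)=0,\tag{8}$$
$$\pi(Iu_j)-\pi(Iv_j)\le\ell_I(e),\qquad\ell_{Iz}(e)\le\ell_I(e).\tag{9}$$

### 4.2 Rounding by Nested Perturbation

Set
$$\kappa=\frac{\epsilon}{10d},\qquad\Lambda=\lceil(d+4)\ln n\rceil,\qquad M=\max\{24d\Lambda,\ \lceil n^{3/(d-1)}\rceil\},$$
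$$\Delta_j=\frac{\epsilon}{10M^j},\qquad\beta_j=\frac{\Delta_j}{2\Lambda}.$$
One trial of the algorithm has three steps.

1. For each $I$ with $j<d$ and each node $z$, draw an independent exponential variable $r_{Iz}$ of mean $\beta_j$.
2. Put $\Psi_I(v)=\pi(Iv)$ for $j=d$. For $j<d$, put
$$\Psi_I(v)=\max_z\big\{\pi(Iz)+r_{Iz}-(1+\kappa)\Psi_{Iz}(v)\big\}.\tag{10}$$
3. Draw $\theta$ uniformly from $(\Delta_0,1-\Delta_0)$, and return $S=\{v:\Psi_\emptyset(v)>\theta\}$.

Exponential shifts, and the bound (11) below, come from the low-diameter decompositions of [MPX, MPV]. We treat the shifts as real numbers; polynomially many bits of precision suffice.

For the analysis, define
$$g_{Iz}(v)=\pi(Iz)+r_{Iz}-(1+\kappa)\pi(Izv),\qquad G_I(v)=\max_zg_{Iz}(v).$$
Call $z$ a *contender* for $v$ at $I$ if $g_{Iz}(v)\ge G_I(v)-4\Delta_{j+1}$. Contenders at $I$ depend only on the shifts $r_{Iz}$.

Let $C$ be their number, and note that $4\Delta_{j+1}/\beta_j\le1/(3d)$. Condition on the $(i+1)$st largest value of $g_{Iz}(v)$ and on which values exceed it. Memorylessness gives
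$$\Pr[C>i]\le\big(1-\exp(-1/(3d))\big)^i,\qquad\text{and hence}\qquad\mathbf E\,C\le\exp(1/(3d)).\tag{11}$$

Call the shifts *good* if $r_{Iz}\le\Lambda\beta_j$ for all $I$ and $z$, and no node has more than $\Lambda$ contenders at any $I$. There are at most $4n^d$ such conditions, each failing with probability at most $\exp(-\Lambda)$. The shifts are therefore good with probability at least $1-4n^{-4}$.

For good shifts, (8) gives $\pi(Iv)\le G_I(v)\le\pi(Iv)+\Delta_j/2$. Downward induction then gives, for $j<d$,
$$|\Psi_I(v)-G_I(v)|\le2\Delta_{j+1},\qquad|\Psi_I(v)-\pi(Iv)|\le\Delta_j.\tag{12}$$
In particular, $s\in S$ and $t\notin S$.

### 4.3 Bounding the Cost

**Lemma 2** *Every arc $e$ leaves $S$ with probability at most $(1+\epsilon/2)\ell_\emptyset(e)$. No hard arc ever leaves $S$.*

*Proof:* We claim that, for all shifts,
$$\Psi_I(u_j)-\Psi_I(v_j)\le(1+\kappa)^{d-j}\ell_I(e).$$
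For $j=d$ this is (9). For $j<d$, let $z$ attain the maximum in (10) for $u_j$. The difference is then at most $(1+\kappa)(\Psi_{Iz}(u_{j+1})-\Psi_{Iz}(v_{j+1}))$, and induction applies.

Both assertions follow, because $(1+\kappa)^d/(1-2\Delta_0)\le\exp(\epsilon/10)/(1-\epsilon/5)\le1+\epsilon/2$. □

### 4.4 Bounding the Violation

We pass the threshold down the recursion by setting
$$\theta_\emptyset=\theta,\qquad\theta_{Iz}=\frac{\pi(Iz)+r_{Iz}-\theta_I}{1+\kappa}.$$

For each soft arc $e$, grow a tree $T_e$ of sequences from the root $\emptyset$. A sequence $I$ is a leaf if $j=d$ or $\ell_I(e)\ge\Delta_j$. Otherwise its children are the sequences $Iz$ for which $z$ is a contender for $u_j$ at $I$. A leaf $I$ is *charged* if
$$|\theta_I-\pi(Iu_j)|\le2\ell_I(e).$$

**Lemma 3** *If the shifts are good and $e$ leaves $S$, then $T_e$ has a charged leaf.*

*Proof:* The inequalities $\Psi_I(v_j)\le\theta_I\le\Psi_I(u_j)$ hold at the root. Suppose they hold at an internal sequence $I$, and let $z$ attain the maximum in (10) for $u_j$. By (12), $z$ is a contender. By (10),
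$$\Psi_{Iz}(u_j)\le\theta_{Iz}\le\Psi_{Iz}(v_j),$$
which are the required inequalities at $Iz$.

They therefore hold at some leaf $I$. There, $\Psi_I(v)$ differs from $\pi(Iv)$ by at most $\ell_I(e)$ for every $v$. By (9), the leaf is charged. □

The next lemma is the reason for the alternation and for the factor $1+\kappa$. It shows that the right-hand side of (7) shrinks at the same rate as the perturbations.

**Lemma 4** *If the shifts are good, $I\in T_e$ and $j<d$, then $\pi(I)\le6\Lambda M^3\beta_{j+1}/\kappa$.*

*Proof:* For $j\le1$ the bound exceeds 1. For $j\ge2$, we must show $\pi(I)\le3\Delta_{j-2}/\kappa$.

If $z$ is a contender for $u$ at a sequence $J$ of length $i$, then (8) gives
$$\pi(Ju)-4\Delta_{i+1}\le g_{Jz}(u)\le\pi(Ju)+\Delta_i/2-\kappa\,\pi(Jzu).$$
Hence $\pi(Jzu)\le\Delta_i/\kappa$.

Let $H$ be the parent of $I$. Applying this bound to the last two steps gives
$$\pi(Hu_{j-2})\le\Delta_{j-2}/\kappa,\qquad\pi(Iu_{j-1})\le\Delta_{j-1}/\kappa.$$
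Since $H$ is internal, $\ell_H(e)<\Delta_{j-1}$. Using (8), (9) and $v_{j-1}=u_{j-2}$, we get
$$\pi(I)\le\pi(Hu_{j-1})+\pi(Iu_{j-1})\le\pi(Hu_{j-2})+\ell_H(e)+\pi(Iu_{j-1})\le3\Delta_{j-2}/\kappa.\qquad\Box$$

Let $\varphi_I^e(y)$ be the expected number of charged leaves in the tree grown from $I$ when $\theta_I=y$. The expectation is over the shifts below $I$, and is not conditioned on their being good.

**Lemma 5** *For $j<d$ and all $y$, we have $\varphi_I^e(y)\le8\ell_I(e)/\beta_j$. Moreover, with probability at least $1-n^{-2}$, no tree has a charged leaf at depth $d$.*

*Proof:* Put $A=(1+\kappa)\exp(1/(3d))$, so that $A^d\le2$. We first show that
$$\int\varphi_I^e(y)\,dy\le4A^{d-j}\ell_I(e).\tag{13}$$
At a leaf, the integral is $4\ell_I(e)$. At an internal sequence, let $\chi_z$ indicate that $z$ is a contender. Then
$$\varphi_I^e(y)=\sum_z\mathbf E\Big[\chi_z\,\varphi_{Iz}^e\Big(\frac{\pi(Iz)+r_{Iz}-y}{1+\kappa}\Big)\Big].\tag{14}$$
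The indicator $\chi_z$ does not depend on $y$. Integrating, and using (9) and (11), proves (13) by induction.

For the pointwise bound, a leaf with $j<d$ has $\varphi_I^e\le1\le\ell_I(e)/\Delta_j$. At an internal sequence, fix all shifts at $I$ except $r_{Iz}$. Then $\chi_z$ indicates an event $r_{Iz}\ge\rho$, for some $\rho\ge0$. On this range, the density of $r_{Iz}$ is at most $\Pr[r_{Iz}\ge\rho]/\beta_j$. The term for $z$ in (14) is therefore at most
$$\frac{1+\kappa}{\beta_j}\,\mathbf E[\chi_z]\int\varphi_{Iz}^e .$$
Summing over $z$ gives the bound.

Finally, a leaf at depth $d$ has an internal parent, so it has $\ell_I(e)<\Delta_{d-1}$. Repeating the proof of (13) for these leaves alone bounds the integral at the root by $8\Delta_{d-1}$. The density of $\theta$ is at most $5/4$. The expected number of such charged leaves, over all arcs, is thus at most $10n\Delta_{d-1}\le n^{-2}$. □

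We can now prove Theorem 5. Fix $\theta$ and a packing row $(B_e)$. Let
$$Z=\sum_eB_e\cdot(\text{number of charged leaves of }T_e).$$
Let $\mathcal F_j$ consist of the shifts $r_J$ with $|J|\le j$, and put $X_j=\mathbf E[Z\mid\mathcal F_j]$. Set $W=48\Lambda^2M^3/\kappa$. By Lemma 5 and (7), $X_0\le8/\beta_0\le W$.

Let $j\le d-2$ and condition on $\mathcal F_j$. Then $X_{j+1}$ is a nonnegative constant, from the leaves of depth at most $j$, plus $\sum_{|I|=j}Y_I$, where
$$Y_I=\sum_{e:\ I\text{ internal in }T_e}B_e\sum_{z:\ Iz\in T_e}\varphi_{Iz}^e(\theta_{Iz}).$$
Each $Y_I$ depends only on the shifts $r_{Iz}$, so these variables are independent. For good shifts, Lemma 5, (7), (9) and Lemma 4 show that every nonzero $Y_I$ satisfies
$$Y_I\le\frac{8\Lambda}{\beta_{j+1}}\sum_eB_e\ell_I(e)\le\frac{8\Lambda\,\pi(I)}{\beta_{j+1}}\le W.$$

Put $Y_I'=\min\{Y_I,W\}$ and $\lambda=1/(dW)$. Since $\exp(y)\le1+y+y^2$ on $[0,1]$,
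$$\mathbf E\exp(\lambda Y_I')\le\exp\big(\lambda(1+1/d)\,\mathbf EY_I\big).$$
By Markov's inequality, the probability that the shifts are good and
$$X_{j+1}>(1+1/d)X_j+dW\ln(kn^3)$$
is at most $1/(kn^3)$. Summed over all rows and levels, this is at most $n^{-2}$.

Hence, with probability at least $1-3n^{-2}$, the shifts are good, no leaf at depth $d$ is charged, and every row has $X_{d-1}=O(d^2W\log(kn))$. All charges at depths less than $d$ are determined by $\mathcal F_{d-1}$, so in this event $Z\le X_{d-1}$. By Lemma 3, the violation is
$$O(d^3\Lambda^2M^3\log(kn)/\epsilon),$$
which has the required form.

By Lemma 2 and Markov's inequality, the cost is at most $1+\epsilon$ times the value of the relaxation with probability at least $\epsilon/4$. A trial therefore succeeds with probability at least $\epsilon/4-3n^{-2}\ge1/(8n)$. Success can be checked, so we repeat until it occurs. □

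## 5 Applications

Suppose that $D$ has a linear order under which all relations of $\Gamma$ are closed under minimum and maximum. Then $\Gamma$ is tame: the median is a majority polymorphism, and links preserve the order of a pair. This covers the three examples below.

### 5.1 Tree Pruning with Many Cost Constraints

In the tree pruning problem of [LiV], we choose a pruned subtree of minimum distortion subject to a cost bound. Expanding a node never increases distortion and never decreases cost. With one Boolean variable recording whether each node is expanded, the side constraints are implications, for which $h=2$.

Lin and Vitter achieve distortion ratio $1+\epsilon$ with violation $1+1/\epsilon$. Their pruning rule depends only on the fractional solution, so their proof applies unchanged to any number of cost functionals.

**Corollary 1** *When the number of cost functionals is part of the input, $(\epsilon,L)$-approximate tree pruning is $\mathcal{NP}$-hard for all constants $\epsilon>0$ and $L<1+1/\epsilon$, even on trees of height two.*

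*Proof:* Use the reduction of Theorem 4 with $m=2$. Give the root one child for each hypergraph vertex, and give each child two leaves. The distortion is 1 at the root, the vertex's measure at each child, and 0 at the leaves. Each edge has a cost functional that counts its expanded vertices. Expanding a child plays the role of $e_1$, and leaving it unexpanded plays the role of $e_2$. □

### 5.2 Assignment with Many Resources

Suppose each task has at most $q\ge2$ options, each with a cost and a vector of resource requirements. This is the language of unary relations on $q$ values. A minimal obstruction is the list of options of one task, so $h=q$. Unless $\mathcal P=\mathcal{NP}$, the best constant violation of a polynomial-time $\epsilon$-approximation is exactly $\max\{q,(q-1)(1+1/\epsilon)\}$.

### 5.3 Separators and Cuts

Let $D=\{0,1,2\}$, with the relation $|a-b|\le1$. The variables with value 1 separate those with value 0 from those with value 2. On a path with ends fixed to 0 and 2, the interior atoms $(v,1)$ form a minimal obstruction. Hence $h=\infty$, and case (c) already occurs with three values.

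Theorem 5 also applies directly to edge cuts. With binary search on the budget, it gives a randomized polynomial-time $O(n^\delta)$-approximation, for every fixed $\delta>0$, to the min-max $s$-$t$ cut problem of [CGS].

## 6 Conclusions

Assume $\mathcal P\neq\mathcal{NP}$ and fix a finite language. If every $\epsilon>0$ admits a deterministic polynomial-time $\epsilon$-approximation with constant violation, then filtering attains the best constant. The whole tradeoff is determined by the obstruction number.

Three questions remain open.

- In case (c), the best violation in quasi-polynomial time is at most polylogarithmic, but we have not determined its order. We also do not know whether polynomial time suffices for polylogarithmic violation.
- For languages that are not tame and have $h=\infty$, we have not determined the best nonconstant violation when $c=0$.
- Our classification fixes the domain and the language. It therefore does not cover the $s$-median problem, where the number of choices for each vertex grows with the input.
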